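# Deep SPI in One Episode: A Short Proof of Safe Policy Improvement via World Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe policy improvement (SPI) limits how much a policy update can hurt. The Deep SPI theorem of Delgrange, Avalos and Röpke gives such a limit for updates evaluated in a latent world model. We prove it from one observation: if importance ratios are at most $1/\gamma$, discounting absorbs the change of policy, so the model's error is controlled by the loss of a single behavioral episode. The proof is self-contained and uses no Bellman equation, no regularity theorem for value functions, and no recurrence-time theorem. It also gives a smaller error term, which stays finite at the ratio $1/\gamma$, where the original one diverges. This threshold cannot be raised. We add short proofs of the companion theorems on convergence and representation quality.

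## 1 Introduction

*Reinforcement learning* (RL) agents with large observation spaces often learn an *encoder*, which compresses states, and a *world model*, which predicts rewards and transitions between the compressed states. A candidate policy can then be assessed in the model before it is deployed.

The model is fitted to data from the current policy, so its assessment of another policy may be wrong. Delgrange, Avalos and Röpke (2026), hereafter DAR, bound this error in their main result, the *Deep SPI theorem* (their Thm. 3). Their proof starts from a cited Lipschitz bound on the latent value function. It derives and solves a self-bounding inequality for the stationary average of the value error. It then passes from that average to the reset state, and applies the mean recurrence time theorem to introduce the episode length.

This paper makes three contributions. First, we give a shorter route to the Deep SPI theorem. A telescoping sum bounds the return error by the discounted model loss, and importance sampling bounds that loss by the total loss of one behavioral episode. Second, we find the exact range of importance ratios for which such a guarantee holds, and we remove the singularity from its error term. Third, we give direct proofs of DAR's convergence and representation theorems. Our Thms. 1–4 correspond to theirs. **The whole proof of the main theorem is in Appendix C.1.**

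### 1.1 Related Work

**Constrained policy updates.** DAR obtain convergence by checking the axioms of mirror learning (Kuba et al., 2022). Ao et al. (2026) solve a single ratio-constrained update and prove monotonic improvement. Our convergence proof takes a monotone limit of values and sorts actions by their limiting values, as Agarwal et al. (2021) and Huang et al. (2024) do for other updates.

**SPI** has mostly been studied offline (Thomas et al., 2015; Laroche et al., 2019), and recently under abstractions with uniform error bounds (Engelen et al., 2026). DAR use losses averaged along the behavioral policy. Their argument extends those of Gelada et al. (2019) and Delgrange et al. (2025), and it is the only earlier proof of the theorem that we know. We keep its last step, which subtracts two model-quality bounds, and replace the proof of those bounds.

**Model error and off-policy evaluation.** Our Lemma 1 is a simulation lemma (Kearns and Singh, 2002). Its recursion is that of Asadi et al. (2018), with an encoder inserted and expected errors in place of uniform ones. See also Xiao et al. (2019) on cumulative model error, and Timor et al. (2026) on learned rewards. Lemma 2 combines per-decision importance sampling (Precup et al., 2000) with the construction of stationary measures from excursions (Norris, 1997, §1.7). The ratio threshold $1/\gamma$ also occurs in variance bounds for importance sampling (Liu et al., 2020). These tools are known. Our contribution is to show that they prove, and strengthen, the Deep SPI theorem.

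## 2 Background

We work in the setting of DAR. All maps are measurable.

**Markov decision processes** (MDPs) are written $\mathcal M=\langle\mathcal S,\mathcal A,P,R,s_I,\gamma\rangle$, with general state and action spaces, bounded rewards, and $0<\gamma<1$. A stationary policy $\pi$ has value and return
$$V^\pi(s)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^tR(s_t,a_t)\,\Big|\,s_0=s\Big],\qquad \rho(\pi,\mathcal M)=V^\pi(s_I).$$
We write $Q^\pi$ for its action values, $A^\pi=Q^\pi-V^\pi$ for its advantages, and $V^*$ for the optimal value.

**World models.** A world model is an MDP $\bar{\mathcal M}=\langle\bar{\mathcal S},\mathcal A,\bar P,\bar R,\bar s_I,\gamma\rangle$ on a compact metric space $(\bar{\mathcal S},\bar d)$, together with an encoder $\phi:\mathcal S\to\bar{\mathcal S}$. A latent policy $\bar\pi$ has value $\bar V^{\bar\pi}$ in $\bar{\mathcal M}$ and acts in $\mathcal M$ as $\pi=\bar\pi\circ\phi$.

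**Episodes.** Except in Thm. 1, both MDPs are episodic. Each has a reset state that is reached almost surely under every policy, pays no reward, and leads to the initial state. Moreover, $\phi(s)=\bar s_{\rm reset}$ exactly when $s=s_{\rm reset}$. We do not assume $\phi(s_I)=\bar s_I$.

Write $\mathbb E^\circ_\pi$ for expectation from $s_0=s_{\rm reset}$, and put $T=\min\{t\ge1:s_t=s_{\rm reset}\}$. The times $0\le t<T$ form one *episode*. The *behavioral policy* $\pi_b$ has average episode length $\mathrm{AEL}=\mathbb E^\circ_{\pi_b}T$. As in DAR, this is finite and $\pi_b$ has a unique stationary distribution $\xi$ (see Appendix A).

**Neighborhoods.** For $1<C<2$, the set $\mathcal N^C(\pi_b)$ consists of the policies $\pi$ with
$$(2-C)\,\pi_b(\cdot\mid s)\le\pi(\cdot\mid s)\le C\,\pi_b(\cdot\mid s)\quad\text{for all }s.$$
The *supremum importance ratio* $D$ of $\pi$ is the least constant such that $\pi(\cdot\mid s)\le D\,\pi_b(\cdot\mid s)$ for all $s$. On $\mathcal N^C(\pi_b)$ we have $1\le D\le C$.

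**Losses.** The Wasserstein distance $\mathcal W(\mu,\nu)$ is the infimum of $\mathbb E\,\bar d(X,Y)$ over couplings of $\mu$ and $\nu$. Averaging $|f(X)-f(Y)|\le\bar d(X,Y)$ gives the only property of it that we need:
$$\Big|\int f\,d\mu-\int f\,d\nu\Big|\le\mathcal W(\mu,\nu)\quad\text{for every 1-Lipschitz }f.\tag{1}$$
With $\phi_\sharp$ denoting pushforward, the one-step errors are
$$\ell_R(s,a)=|R(s,a)-\bar R(\phi(s),a)|,\qquad \ell_P(s,a)=\mathcal W\big(\phi_\sharp P(\cdot\mid s,a),\,\bar P(\cdot\mid\phi(s),a)\big).$$
The losses $L_R$ and $L_P$ are their means under $s\sim\xi$, $a\sim\pi_b(\cdot\mid s)$.

**Lipschitz constants.** Let $\bar R^{\bar\pi}$ and $\bar P^{\bar\pi}$ be the latent reward and transition functions averaged over the action drawn from $\bar\pi$. We call $K_V$ *valid for* $\bar\pi$ if $K_V\ge K_R/(1-\gamma K_P)$ for some $K_R\ge0$ and $0\le K_P<1/\gamma$ such that, for all $x,y\in\bar{\mathcal S}$,
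$$|\bar R^{\bar\pi}(x)-\bar R^{\bar\pi}(y)|\le K_R\,\bar d(x,y),\qquad \mathcal W\big(\bar P^{\bar\pi}(\cdot\mid x),\bar P^{\bar\pi}(\cdot\mid y)\big)\le K_P\,\bar d(x,y).$$

## 3 Far from home: where the guarantee stops

Let $\gamma>1/2$, $1<C<1/\gamma$, $\pi_b=\bar\pi_b\circ\phi$ and $\pi=\bar\pi\circ\phi\in\mathcal N^C(\pi_b)$. The Deep SPI theorem states that
$$\rho(\pi,\mathcal M)-\rho(\pi_b,\mathcal M)\ \ge\ \rho(\bar\pi,\bar{\mathcal M})-\rho(\bar\pi_b,\bar{\mathcal M})-\zeta,\tag{2}$$
with $\zeta$ equal to
$$\zeta_{\rm DAR}=\mathrm{AEL}\cdot\Big(\frac{L_R}{\gamma}+K_VL_P\Big)\Big(\frac1{1/D-\gamma}+\frac1{1-\gamma}\Big).$$
Two examples show what its hypotheses must provide. Both use the identity encoder and the discrete metric.

### 3.1 One constant, two policies

DAR define $K_V$ from $\bar\pi$, and their proof uses the same constant for $\bar\pi_b$. The theorem therefore has to be read with **$K_V$ valid for both policies**, for instance as the larger of their two constants. It is false otherwise.

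To see this, take states $s_{\rm reset},s_I,x$ and actions $\pm1$. In both MDPs, action $a$ pays $a$ at $x$ and nothing elsewhere. The environment follows the cycle $s_{\rm reset}\to s_I\to x\to s_{\rm reset}$. The model differs only in sending $s_I$ to $s_{\rm reset}$. Let $\gamma=3/4$, let $\bar\pi_b$ play $+1$ with probability $3/5$, and let $\bar\pi$ be uniform, so that $\pi\in\mathcal N^{5/4}(\pi_b)$.

Here $L_R=0$, and $K_V=0$ is valid for $\bar\pi$ because $\bar R^{\bar\pi}=0$. This would give $\zeta_{\rm DAR}=0$. But $\rho(\pi_b,\mathcal M)>0$, while the other three returns in (2) vanish.

### 3.2 Ratios above $1/\gamma$

Let $1/\gamma<D<2$, and consider a corridor $s_I=x_0,\dots,x_n$. At $x_i$ with $i<n$, one action advances and the other resets. The state $x_n$ pays $-1$ and resets, and all other rewards are zero. The model has the correct transitions and zero rewards. Let $\pi_b$ be uniform, and let $\pi$ advance with probability $D/2$.

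A behavioral episode reaches $x_n$ with probability $2^{-n}$, so $\mathrm{AEL}\cdot L_R=2^{-n}$ and $L_P=0$. The model predicts no change in return, yet
$$\rho(\pi_b,\mathcal M)-\rho(\pi,\mathcal M)\ge\Big(\frac{\gamma D}2\Big)^n-\frac{2^{-n}}{1-\gamma}=\Big((\gamma D)^n-\frac1{1-\gamma}\Big)\,\mathrm{AEL}\cdot L_R.$$
Since $n$ is arbitrary, (2) fails for every error term of the form $c(\gamma,D)\cdot\mathrm{AEL}\cdot(L_R/\gamma+K_VL_P)$.

**Roadmap.** Sect. 4 treats the convergence of neighborhood updates (Thm. 1). Sect. 5 is independent of it. There we bound the model's return error for all $D\le1/\gamma$ (Thm. 2), deduce the main theorem (Thm. 3), and obtain the representation guarantee (Thm. 4).

## 4 Homecoming: neighborhood updates reach the optimum

Confining each update to a neighborhood does not prevent convergence to the optimal value.

**Theorem 1** (Improvement and convergence). *Let $\mathcal S$ and $\mathcal A$ be finite, let $1<C<2$, and let $\pi_0$ have full support. Given state distributions $\mu_n$ with full support, choose*
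$$\pi_{n+1}\in\operatorname*{arg\,max}_{\pi'\in\mathcal N^C(\pi_n)}\ \mathbb E_{s\sim\mu_n}\mathbb E_{a\sim\pi'(\cdot\mid s)}A^{\pi_n}(s,a).$$
*Then $V^{\pi_n}$ is nondecreasing and tends to $V^*$. In particular, the returns increase to the optimal return.*

The reason is that late updates move as much probability as they can onto the actions that are best in the limit. Appendix B gives the proof, which needs neither mirror learning nor continuity of $\mathcal N^C$.

## 5 The amazing single episode

**Model error as a cost.** Charge the cost
$$\ell=\ell_R+\gamma K_V\ell_P$$
at each step in the environment. The model's value error for $\pi$ is at most the expected discounted cost of running $\pi$ (Lemma 1).

On the other hand, $\mathrm{AEL}\cdot(L_R+\gamma K_VL_P)$ is the expected *undiscounted* cost of one episode of $\pi_b$. Changing from $\pi_b$ to $\pi$ multiplies the expected cost at time $t$ by at most $D^{t+1}$, and
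$$\gamma^tD^{t+1}\le D\qquad\text{when }\gamma D\le1.$$
So **a discounted episode of the new policy costs at most $D$ undiscounted episodes of the old one**. Summing over episodes contributes a factor $1/(1-\gamma)$ (Lemma 2).

**World model quality.** These two facts give the following bound, in which $\pi_b$ need not be a latent policy.

**Theorem 2.** *Let $\pi=\bar\pi\circ\phi$ satisfy $D\le1/\gamma$, and let $K_V$ be valid for $\bar\pi$. Then*
$$\big|\rho(\pi,\mathcal M)-\rho(\bar\pi,\bar{\mathcal M})\big|\le\mathrm{AEL}\cdot\Big(\frac{L_R}\gamma+K_VL_P\Big)\frac D{1-\gamma}.$$

**Safe policy improvement.** Applying this to both policies yields the main theorem.

**Theorem 3** (Deep SPI). *Let $\pi_b=\bar\pi_b\circ\phi$, let $\pi=\bar\pi\circ\phi$ satisfy $D\le1/\gamma$, and let $K_V$ be valid for $\bar\pi$ and $\bar\pi_b$. Then (2) holds with*
$$\zeta=\mathrm{AEL}\cdot\Big(\frac{L_R}\gamma+K_VL_P\Big)\frac{D+1}{1-\gamma}.$$
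*In particular, it holds with $\zeta_{\rm DAR}$ whenever $\pi\in\mathcal N^C(\pi_b)$ and $C<1/\gamma$.*

The factor $1/(1/D-\gamma)$ in $\zeta_{\rm DAR}$ equals $\sum_t\gamma^tD^{t+1}$. Working with whole episodes, we pay only for the largest term of this series, once per episode. This is why the singularity disappears. The condition $\gamma>1/2$ and the lower bound on the ratios are not needed.

**Representation learning.** Lemma 1 also shows that states with nearby encodings usually have nearby values under the updated policy.

**Theorem 4.** *Let $\pi=\bar\pi\circ\phi$ satisfy $D<1/\gamma$, let $K_V$ be valid for $\bar\pi$, and let $\varepsilon>0$. Draw $(x,y)$ from any distribution with both marginals equal to $\xi$. With probability at least $1-\delta$,*
$$|V^\pi(x)-V^\pi(y)|\le K_V\,\bar d(\phi(x),\phi(y))+\varepsilon,\qquad\text{where }\ \delta=\frac{2(L_R+\gamma K_VL_P)}{\varepsilon\,(1/D-\gamma)}.$$

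This failure probability is half of the one in DAR.

## 6 Conclusion and Future Work

The Deep SPI theorem follows from a telescoping sum and a change of measure over one episode. The argument explains both features of the bound. The episode length converts a loss per step into a loss per episode, and $1/\gamma$ is the largest ratio that discounting can absorb.

We have not revisited DAR's finite-sample variant or their algorithm. Since our bound depends only on the expected total loss of an episode, estimating that quantity directly may lead to simpler confidence bounds.

# Appendix

## A Remarks on the setting

The proofs below do not depend on these two remarks.

**Remark 1** (Uniqueness of $\xi$). DAR take uniqueness as part of the episodic setting, following Huang (2020). It is automatic when $\pi_b$ reaches the reset almost surely from every state. Start the chain from any stationary $\xi$, and split the event $\{s_n\in B\}$ according to the last reset at or before time $n$. The probability that there is no such reset tends to zero, so
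$$\xi(B)=\xi(\{s_{\rm reset}\})\cdot\mathbb E^\circ_{\pi_b}\sum_{t<T}\mathbf 1\{s_t\in B\}.$$
Taking $B=\mathcal S$ shows that AEL is finite and fixes the first factor. Hence $\xi$ is determined.

**Remark 2** (Compactness). Compactness of $\bar{\mathcal S}$ serves only to keep the numbers $w_t$ in Lemma 1 finite. On a general separable metric space, define them using bounded 1-Lipschitz functions. If $K_V>0$ and $J(s)<\infty$, they are finite by (4). If $K_V=0$, they are not needed.

## B Policy improvement and convergence: proof

*Proof of Theorem 1.* Write $V_n=V^{\pi_n}$ and $Q_n=Q^{\pi_n}$. The constraints act state by state, and $\mu_n$ has full support. So $\pi_{n+1}(\cdot\mid s)$ maximizes $\sum_a q(a)Q_n(s,a)$ over distributions $q$ with
$$(2-C)\,\pi_n(a\mid s)\le q(a)\le C\,\pi_n(a\mid s).$$
Since $\pi_n(\cdot\mid s)$ is feasible, $V_n(s)\le\sum_a\pi_{n+1}(a\mid s)Q_n(s,a)$. Iterating the monotone Bellman operator of $\pi_{n+1}$ gives $V_n\le V_{n+1}$. By boundedness, $V_n\uparrow V_\infty$ and $Q_n\to Q_\infty=R+\gamma PV_\infty$.

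Fix $s$. Let $B$ be the set of maximizers of $Q_\infty(s,\cdot)$, and put $p_n=\pi_n(B\mid s)$, which is positive because $C<2$. For large $n$, every action in $B$ has a strictly larger $Q_n$-value than every action outside $B$. Then $\pi_{n+1}$ puts all actions in $B$ at their upper limits, or all other actions at their lower limits. Otherwise, moving a little mass into $B$ would raise the objective. In either case,
$$p_{n+1}-p_n\ge(C-1)\min\{p_n,1-p_n\}.$$
Thus $p_n$ eventually increases to a positive limit, which must be $1$. Letting $n\to\infty$ in $V_n(s)=\sum_a\pi_n(a\mid s)Q_n(s,a)$ gives $V_\infty(s)=\max_aQ_\infty(s,a)$. This is the Bellman optimality equation, whose only solution in a finite discounted MDP is $V^*$ (Puterman, 1994, §6.2). ∎

## C Safe policy improvement: proofs

### C.1 The main theorem

Let $\pi=\bar\pi\circ\phi$, and let $K_V$ be valid for $\bar\pi$. Recall that $\ell=\ell_R+\gamma K_V\ell_P$, and put
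$$J(s)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t\ell(s_t,a_t)\,\Big|\,s_0=s\Big].$$

**Lemma 1** (Value error is at most discounted cost). *For all $s\in\mathcal S$ and $\bar s\in\bar{\mathcal S}$,*
$$|V^\pi(s)-\bar V^{\bar\pi}(\bar s)|\le J(s)+K_V\,\bar d(\phi(s),\bar s).$$

*Proof.* Run $\pi$ in $\mathcal M$ from $s$, and $\bar\pi$ in $\bar{\mathcal M}$ from $\bar s$. Let $w_t$ be the supremum of $|\mathbb Ef(\phi(s_t))-\mathbb Ef(\bar s_t)|$ over 1-Lipschitz $f$, so that $w_0\le\bar d(\phi(s),\bar s)$.

Comparing both expected rewards with $\mathbb E\bar R(\phi(s_t),a_t)=\mathbb E\bar R^{\bar\pi}(\phi(s_t))$ gives
$$\big|\mathbb ER(s_t,a_t)-\mathbb E\bar R^{\bar\pi}(\bar s_t)\big|\le\mathbb E\ell_R(s_t,a_t)+K_Rw_t.\tag{3}$$
For 1-Lipschitz $f$, put $F(x)=\int f\,d\bar P^{\bar\pi}(\cdot\mid x)$. By (1), $F$ is $K_P$-Lipschitz, and $\mathbb Ef(\phi(s_{t+1}))$ is within $\mathbb E\ell_P(s_t,a_t)$ of $\mathbb EF(\phi(s_t))$. Since $\mathbb Ef(\bar s_{t+1})=\mathbb EF(\bar s_t)$,
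$$w_{t+1}\le\mathbb E\ell_P(s_t,a_t)+K_Pw_t.\tag{4}$$
Add $\gamma K_V$ times (4) to (3), and use $K_R+\gamma K_VK_P\le K_V$:
$$\big|\mathbb ER(s_t,a_t)-\mathbb E\bar R^{\bar\pi}(\bar s_t)\big|\le\mathbb E\ell(s_t,a_t)+K_V(w_t-\gamma w_{t+1}).$$
Multiply by $\gamma^t$ and sum over $t$. The last term telescopes to $K_Vw_0$. ∎

**Lemma 2** (One behavioral episode suffices). *If $\gamma D\le1$, then*
$$J(s_{\rm reset})\le\frac D{1-\gamma}\,\mathrm{AEL}\cdot(L_R+\gamma K_VL_P).$$

*Proof.* With $\ell_t=\ell(s_t,a_t)\ge0$, we have
$$(1-\gamma)\,J(s_{\rm reset})\ \overset{\rm(a)}\le\ \mathbb E^\circ_\pi\sum_{t<T}\gamma^t\ell_t\ \overset{\rm(b)}\le\ D\,\mathbb E^\circ_{\pi_b}\sum_{t<T}\ell_t\ \overset{\rm(c)}=\ D\cdot\mathrm{AEL}\cdot(L_R+\gamma K_VL_P).$$

(a) The episodes $k=0,1,\dots$ all have the same law, and episode $k$ starts no earlier than time $k$. So it contributes at most $\gamma^k$ times the expected discounted cost of the first one.

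(b) The variable $\mathbf 1\{t<T\}\,\ell_t$ depends only on $(s_0,a_0,\dots,s_t,a_t)$. This prefix contains $t+1$ actions, so its law under $\pi$ is at most $D^{t+1}$ times its law under $\pi_b$. Now use $\gamma^tD^{t+1}\le D$.

(c) Let $m(B)=\mathbb E^\circ_{\pi_b}\sum_{t<T}\mathbf 1\{s_t\in B\}$, a measure of total mass AEL. The event $\{t<T\}$ is decided before $a_t$ is drawn. Hence $\mathbb E^\circ_{\pi_b}\sum_{t<T}\ell_t$ is the integral of $\ell$ against $m(ds)\,\pi_b(da\mid s)$, and one step of $\pi_b$ turns $m$ into the expected visit count of $s_1,\dots,s_T$. That count is $m$ again, because $s_T=s_0$. So $m/\mathrm{AEL}$ is the stationary distribution $\xi$. ∎

*Proof of Theorem 2.* Each reset state pays nothing and leads to the initial state, and $\phi(s_{\rm reset})=\bar s_{\rm reset}$. By Lemma 1,
$$\gamma\,\big|\rho(\pi,\mathcal M)-\rho(\bar\pi,\bar{\mathcal M})\big|=\big|V^\pi(s_{\rm reset})-\bar V^{\bar\pi}(\bar s_{\rm reset})\big|\le J(s_{\rm reset}).$$
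Apply Lemma 2 and divide by $\gamma$. ∎

*Proof of Theorem 3.* Apply Theorem 2 to $\bar\pi$, whose ratio is $D$, and to $\bar\pi_b$, whose ratio is $1$. The two errors add up to $\zeta$, which gives (2). If $1\le D\le C<1/\gamma$, then
$$\frac D{1-\gamma}\le\frac D{1-\gamma D}=\frac1{1/D-\gamma},$$
so $\zeta\le\zeta_{\rm DAR}$. ∎

### C.2 Representation quality and stopped returns

*Proof of Theorem 4.* Apply Lemma 1 to the pairs $(x,\phi(y))$ and $(y,\phi(y))$:
$$|V^\pi(x)-V^\pi(y)|\le K_V\,\bar d(\phi(x),\phi(y))+J(x)+J(y).$$
Starting from $s_0\sim\xi$, the comparison of laws in step (b) and the stationarity of $\xi$ give
$$\mathbb E_{s\sim\xi}J(s)\le\sum_{t\ge0}\gamma^tD^{t+1}(L_R+\gamma K_VL_P)=\frac{L_R+\gamma K_VL_P}{1/D-\gamma}.$$
Markov's inequality for $J(x)+J(y)$ completes the proof. ∎

**Remark 3** (Returns stopped at the reset). DAR's Remark 2 considers a variant in which rewards stop at the first reset. Their argument uses that the stopped latent value $\bar V$, which vanishes at $\bar s_{\rm reset}$, is $K_V$-Lipschitz. Under this hypothesis for each policy involved, Theorems 2 and 3 hold for stopped returns *without* the factor $1/(1-\gamma)$.

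To prove this, put $q(s,a)=\bar R(\phi(s),a)+\gamma\int\bar V\,d\bar P(\cdot\mid\phi(s),a)$ and start from $s_{\rm reset}$. The $\pi$-average of $q(s_t,\cdot)$ is $\gamma\bar V(\bar s_I)$ for $t=0$, and $\bar V(\phi(s_t))$ for $0<t<T$. Since $\bar V(\phi(s_T))=0$, telescoping gives
$$\gamma\big(\rho(\pi,\mathcal M)-\rho(\bar\pi,\bar{\mathcal M})\big)=\mathbb E^\circ_\pi\sum_{t<T}\gamma^t\big[R(s_t,a_t)+\gamma\bar V(\phi(s_{t+1}))-q(s_t,a_t)\big].$$
By (1), the conditional mean of the bracket given the history up to $a_t$ is at most $\ell_t$ in absolute value. Steps (b) and (c) finish the proof.

For stopped returns, the hypothesis on $\bar V$ cannot be replaced by the validity of $K_V$. Take a one-action environment that alternates between $s_I$, which pays $1$, and $s_{\rm reset}$. In the model, let $s_I$ move with equal probability to $s_{\rm reset}$ or to a new state $x$, which pays nothing and leads to $s_I$. Put $\bar d(x,s_{\rm reset})=\eta\le1$, with the other distances equal to $1$. Then $K_R=K_P=1$, $L_R=0$ and $L_P=\eta/4$. Yet the stopped returns are $1$ and $1/(1-\gamma^2/2)$ for every $\eta>0$.
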